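# On the Two Thresholds of Majority Rule: A Short Proof of the Transition to Perfect Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang and Venkatesh found that the Majority Rule algorithm, given $m$ random examples of a Majority function of $n$ literals, fits its examples when $m$ is below $n/(\pi\log n)$, fails to fit them between that value and $\pi n\log n$, and fits them again thereafter. This note gives a short and complete proof, with both sharp constants. The dependence between the weights is removed by redrawing the columns of the sample one at a time. The whole middle range is then settled by a single argument, in which a few examples are withheld and one of them is shown to be misclassified. The only tools are classical estimates for sums of independent signs.

## 1 INTRODUCTION

### 1.1 Majority Functions and Consistency

Let $\mathbb B=\{-1,1\}$ and fix a solution vector $\mathbf w^s\in\mathbb B^n$. Examples $\mathbf u^1,\dots,\mathbf u^m$ are drawn independently and uniformly from the half-space
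$$\mathbb B^n_+=\{\mathbf u\in\mathbb B^n:\langle\mathbf w^s,\mathbf u\rangle\ge0\}.$$
A vector $\mathbf w\in\mathbb B^n$ is *consistent* if it solves the binary integer program
$$\langle\mathbf w,\mathbf u^\alpha\rangle\ge0,\qquad\alpha=1,\dots,m.\tag{1}$$

Majority Rule (Venkatesh [10]) tries to solve (1) by taking a vote in each component. It is also called the clipped Hebb rule, and Golea and Marchand [8] calculated its learning curve. Fang and Venkatesh [3] located its two consistency thresholds. They returned to the algorithm in [4], and studied its capacity for examples drawn from the whole cube in [5].¹

The proof sketched in [3] concerns the upper threshold. Above it, a first moment bound shows that every weight is correct. Below it, asymptotic independence of the weights and an inclusion–exclusion sieve show that some weight is wrong. A wrong weight implies inconsistency by the uniqueness theorem of Baum and Lyuu [1], which requires more than about $2n$ examples. Smaller samples, and with them the lower threshold, are not treated in the sketch.

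The proof given here covers every sample size in the theorem. It rests on three observations.

- Given the other components of an example, the $i$th component is either forced or a fair sign. This reduces all the counts we need to binomial variables.
- The inner product of the learned vector with an example equals the number of votes decided by that example, plus a noise term that Hoeffding's inequality controls.
- Withholding a small fraction of the examples hardly changes their noise terms, and after this change the terms are conditionally independent.

The devices themselves are familiar. The first is one sweep of the Gibbs sampler [7], whose use for concentration has precedents such as [2]. The second is the leave-one-out form of the usual signal-and-noise analysis of Hebbian rules. The third is the two-round exposure, or sprinkling, of random graph theory.

### 1.2 The Algorithm and Its Thresholds

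Majority Rule returns the vector $\mathbf w^{MR}$ with components
$$w_i^{MR}=\operatorname{sgn}\Big(\frac12+\sum_{\alpha=1}^m u_i^\alpha\Big),$$
where the half vote breaks ties in favor of $+1$. Let $M=\min_\alpha\langle\mathbf w^{MR},\mathbf u^\alpha\rangle$. Logarithms are natural.

**Theorem 1** (Fang and Venkatesh [3]). *Fix $0<\lambda<1$, let $m=m_n\ge1$, and let the solution vectors be arbitrary. As $n\to\infty$:*

*(a) If $m\le(1-\lambda)\dfrac n{\pi\log n}$, then $\mathbf P\{M>0\}\to1$.*

*(b) If $(1+\lambda)\dfrac n{\pi\log n}\le m\le(1-\lambda)\pi n\log n$, then $\mathbf P\{M<0\}\to1$.*

*(c) If $m\ge(1+\lambda)\pi n\log n$, then $\mathbf P\{\mathbf w^{MR}=\mathbf w^s\}\to1$, and hence $\mathbf P\{M\ge0\}\to1$.*

In [3] the problem is posed with the weak inequalities (1), while the theorem is worded with strict ones. For odd $n$ there is no difference. For even $n$, parts (a) and (b) above cover both readings. Part (c) is then true only in the weak reading: each example is orthogonal to $\mathbf w^s$ with probability of order $n^{-1/2}$, so in that range $\mathbf P\{M=0\}\to1$.

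## 2 PROOF

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. We freely intersect polynomially many such events when they obey a common bound. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic.

Let $W_N$ denote a sum of $N$ independent fair signs, and let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. We use three classical estimates.

**Hoeffding's inequality** [9]. If $\xi_j\in\mathbb B$ are independent, $\mathbf a\ne\mathbf 0$ has Euclidean norm $\|\mathbf a\|$, and $x>0$, then
$$\mathbf P\Big\{\sum_j a_j(\xi_j-\mathbf E\xi_j)\ge x\|\mathbf a\|\Big\}\le e^{-x^2/2}.$$

**Chernoff's bound.** A binomial variable $Y$ with mean $\nu$ satisfies $\mathbf P\{|Y-\nu|\ge x\}\le2e^{-x^2/(2\nu+x)}$ for $x>0$. In particular, w.o.p.,
$$|Y-\nu|\le\sqrt\nu\log n+\log^2n\le\frac{\nu}{\log n}+2\log^3n.\tag{2}$$

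**The de Moivre–Laplace theorem** [6, Ch. VII]. As $N\to\infty$, uniformly for $|x|\le N^{1/7}$,
$$\mathbf P\{W_N<x\sqrt N\}\sim\Phi(x),\qquad\mathbf P\{W_N=x\sqrt N\}\sim\frac{2\phi(x)}{\sqrt N},\tag{3}$$
the latter when $x\sqrt N$ is an integer of the same parity as $N$. In particular,
$$\rho_N:=\mathbf P\{W_N\in\{-1,0\}\}\sim\sqrt{2/(\pi N)}.$$

We also use the Gaussian tail estimate $\phi(x)/\Phi(x)=O(1+|x|)$. It shows that if $x=O(\sqrt{\log n})$, then changing $x$ by $O(1/\log n)$ changes $\Phi(x)$ only by a factor $1+o(1)$. The same is plainly true of $\phi(x)$.

### 2.1 Dependencies

Multiply the $i$th component of every vector by $\theta_i=w_i^s$. This preserves inner products and turns the solution vector into $(1,\dots,1)$. The algorithm now returns $w_i^{MR}=\operatorname{sgn}S_i$, where
$$S_i=\frac{\theta_i}2+\sum_{\alpha=1}^m u_i^\alpha.$$
Call $S_i$ the $i$th *tally*. Tallies of subsamples are defined in the same way, including the half vote. Thus no tally is an integer.

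Since $\mathbb B^n_+$ contains at least half of the cube, Hoeffding's inequality gives, for an example $\mathbf u$ and any vector $\mathbf a$ independent of it,
$$\mathbf P\{\langle\mathbf a,\mathbf u\rangle>x\|\mathbf a\|\}\le2e^{-x^2/2}.\tag{4}$$

Call the component $u_i$ *forced* if $\sum_{j\ne i}u_j\in\{-1,0\}$. Given the other components, a forced component equals $+1$ and an unforced one is a fair sign. Hence
$$\mu:=\mathbf E u_i=\mathbf P\{u_i\text{ is forced}\}=\frac{\rho_{n-1}/2}{\mathbf P\{W_n\ge0\}}\sim\sqrt{\frac2{\pi n}}.\tag{5}$$
Put
$$z=\mu\sqrt m,\qquad\tau=\frac{2n\phi(z)}{\sqrt m}=n\sqrt{\frac2{\pi m}}\;e^{-z^2/2}.$$
The first claim says that negative tallies and small tallies are as numerous as they would be if the components were independent.

**Claim 1:** Let $\sqrt n\le m\le\pi n\log n$. Let $S_i'$ be the tallies of a fixed set of $r$ examples, where $m-r=O(m/\log^2n)$, and let $\ell$ be an integer with $1\le\ell\le\sqrt m/\log n$. Then, w.o.p.,
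$$\#\{i:S_i'<0\}=(1+o(1))\,n\Phi(-z)+O(\log^3n),\tag{6}$$
$$\#\{i:|S_i'|<\ell\}=(1+o(1))\,\ell\tau+O(\log^3n).\tag{7}$$

PROOF: Write the $r$ examples as the rows of a matrix. For $i=1,\dots,n$ in turn, erase column $i$ and redraw it from its conditional distribution given the current values of the other columns. Every step preserves the distribution of the matrix, so we may count in the final matrix. Its $i$th tally is the one produced at step $i$.

Let $K_i$ be the number of forced entries in column $i$ at step $i$. Given all that precedes this step, the new tally is distributed as
$$\theta_i/2+K_i+W_{r-K_i}.$$
Each $K_i$ is binomial with mean $r\mu\le z\sqrt m$, and $z=O(\sqrt{\log n})$. By (2), w.o.p. $|K_i-r\mu|\le m^{1/3}$ for all $i$. When this inequality holds, we have, uniformly for $|s|\le\ell$,
$$\frac{s-\theta_i/2-K_i}{\sqrt{r-K_i}}=-z+O\Big(\frac1{\log n}\Big).$$
By (3), the event $S_i'<0$ then has conditional probability $(1+o(1))\Phi(-z)$. The event $|S_i'|<\ell$ comprises exactly $\ell$ possible values of the tally, so it has conditional probability $(1+o(1))\ell\tau/n$.

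Fix either type of event, and let $p_i$ be its conditional probability at step $i$. We have found deterministic numbers $p_-$ and $p_+$, both of the asymptotic size just stated, such that w.o.p. $p_-\le p_i\le p_+$ for all $i$.

Carry out step $i$ by drawing a fresh uniform variable $U_i\in[0,1]$, letting the event occur exactly when $U_i\le p_i$, and then drawing the column conditionally on that outcome. W.o.p. the number of occurrences lies between $\#\{i:U_i\le p_-\}$ and $\#\{i:U_i\le p_+\}$. Both are binomial variables, and (2) completes the proof. ∎

Next we separate an example from its own influence on the weights. Let $S_i^\alpha=S_i-u_i^\alpha$ be the tallies without example $\alpha$, and set
$$T_\alpha=\#\{i:|S_i^\alpha|<1\},\qquad v_i^\alpha=\begin{cases}0,&\text{if }|S_i^\alpha|<1,\\ \operatorname{sgn}S_i^\alpha,&\text{if }|S_i^\alpha|>1.\end{cases}$$
In the first case example $\alpha$ decides the vote, and $w_i^{MR}=u_i^\alpha$. In the second case $w_i^{MR}=v_i^\alpha$. Therefore
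$$\langle\mathbf w^{MR},\mathbf u^\alpha\rangle=T_\alpha+\langle\mathbf v^\alpha,\mathbf u^\alpha\rangle,\qquad\text{with }\mathbf v^\alpha\text{ independent of }\mathbf u^\alpha.\tag{8}$$
When $\sqrt n\le m\le\pi n\log n$, (7) with $r=m-1$ and $\ell=1$ gives, w.o.p.,
$$T_\alpha=(1+o(1))\tau+O(\log^3n)\quad\text{for all }\alpha.\tag{9}$$

### 2.2 Consistency for Large and Small Samples

PROOF OF PART (c): We use the first moment argument of [3], with Hoeffding's inequality in place of the normal approximation. By (5),
$$\mathbf P\{\mathbf w^{MR}\ne\mathbf w^s\}\le\sum_{i=1}^n\mathbf P\Big\{\sum_\alpha u_i^\alpha\le0\Big\}\le ne^{-m\mu^2/2}\le n^{-\lambda+o(1)}.\qquad∎$$

PROOF OF PART (a): Since $\|\mathbf v^\alpha\|\le\sqrt n$, (4) shows that
$$\langle\mathbf v^\alpha,\mathbf u^\alpha\rangle\ge-\sqrt{2n\log n}\quad\text{for all }\alpha,$$
except with probability at most $2m/n\to0$. By (8), it remains to check that w.o.p. every $T_\alpha$ exceeds $\sqrt{2n\log n}$.

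If $m\ge\sqrt n$, this follows from (9), because $z\to0$ and so
$$\tau\sim n\sqrt{\frac2{\pi m}}\ge\sqrt{\frac{2n\log n}{1-\lambda}}.$$

If $m<\sqrt n$, compare with examples drawn from the whole cube, at the cost of a factor $2^m$ in probability. For such examples $T_\alpha$ is binomial with mean $\nu=n\rho_{m-1}=\Omega(n^{3/4})$. For the actual examples, therefore,
$$\mathbf P\{T_\alpha\le\nu/2\}\le2^{m+1}e^{-\nu/10}=e^{-\Omega(n^{3/4})}.\qquad∎$$

### 2.3 Inconsistency Between the Thresholds

Assume from now on that $m$ is in the range of part (b). Then $z^2/2=m/(\pi n)+o(\log n)$. Define $\sigma>0$ by
$$\sigma^2=n\,\Phi(z)\Phi(-z).$$
The Gaussian tail estimate gives
$$n\phi(z)=O\big(\sigma^2\sqrt{\log n}\big),\qquad\text{and hence}\qquad\sigma^2\ge n^{\lambda-o(1)}.\tag{10}$$
Also $4\Phi(z)\Phi(-z)\ge e^{-z^2}$. Indeed, the left side is the probability that a standard planar Gaussian falls outside the square $[-z,z]^2$, and the right side is the probability that it falls outside the circumscribed disc. Thus
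$$\frac{2\sigma}{\sqrt n}\ge e^{-z^2/2},\qquad\text{and hence}\qquad\frac\tau{2\sigma}\le\sqrt{\frac{2n}{\pi m}}.\tag{11}$$

Withhold the last $k=\lfloor m/\log^{10}n\rfloor$ examples. Let $S_i'$ be the tallies of the first $m-k$ examples, and put $w_i'=\operatorname{sgn}S_i'$. We first show that a withheld example which $\mathbf w'$ misclassifies badly enough is also misclassified by $\mathbf w^{MR}$.

**Claim 2:** There is a deterministic $t=(1+o(1))\tau+\sigma$ such that, w.o.p., every withheld example satisfies
$$\langle\mathbf w^{MR},\mathbf u^\alpha\rangle\le\langle\mathbf w',\mathbf u^\alpha\rangle+t.$$

PROOF: Let $\ell=\lfloor\sqrt m/\log^3n\rfloor$, and let $\mathbf u^\alpha$ be withheld. The difference $S_i^\alpha-S_i'$ is a sum of $k-1$ independent signs of mean $\mu$. By Hoeffding's inequality, w.o.p.,
$$|S_i^\alpha-S_i'|\le k\mu+\sqrt k\log n=O(\sqrt m/\log^4n)<\ell-1\quad\text{for all }i.$$
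In that case $v_i^\alpha=w_i'$ whenever $|S_i'|>\ell$. By (7) and (10), w.o.p.,
$$\|\mathbf v^\alpha-\mathbf w'\|^2\le4\,\#\{i:|S_i'|<\ell\}=O\Big(\frac{n\phi(z)}{\log^3n}+\log^3n\Big)=o\Big(\frac{\sigma^2}{\log^2n}\Big).$$
The vector $\mathbf v^\alpha-\mathbf w'$ is independent of $\mathbf u^\alpha$. So (4) with $x=\log n$ gives $\langle\mathbf v^\alpha-\mathbf w',\mathbf u^\alpha\rangle\le o(\sigma)$ w.o.p. Insert this and (9) into (8), noting that $\log^3n=o(\sigma)$. ∎

Let $d$ be the number of negative components of $\mathbf w'$. By (6) and (10), w.o.p. $d\sim n\Phi(-z)$ and $n-d\sim n\Phi(z)$, so that
$$d(n-d)\sim n\sigma^2.\tag{12}$$

**Claim 3:** For any fixed $\mathbf w'$ satisfying (12), a fresh example $\mathbf u$ satisfies
$$q:=\mathbf P\{\langle\mathbf w',\mathbf u\rangle<-t\}\ge\exp\Big(-\frac m{\pi n}-\frac n{\pi m}-o(\log n)\Big).\tag{13}$$

PROOF: Draw $\mathbf u$ from the whole cube instead. Let $A$ and $B$ be the sums of its components over $\{i:w_i'=1\}$ and $\{i:w_i'=-1\}$. They are independent and distributed as $W_{n-d}$ and $W_d$. Consider the event
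$$\frac t2<-A\le\frac t2+\sigma<B\le\frac t2+2\sigma.$$
On this event $A+B>0$, so $\mathbf u\in\mathbb B^n_+$, and $\langle\mathbf w',\mathbf u\rangle=A-B<-t$. Its probability is therefore a lower bound for $q$.

The event allows each of $A$ and $B$ at least $\sigma/3$ values of the correct parity. These values have modulus at most $y\sigma$, where, by (11),
$$y:=\frac t{2\sigma}+2\le(1+o(1))\sqrt{\frac{2n}{\pi m}}+3=O(\sqrt{\log n}).$$
Both $d$ and $n-d$ are at least $(1-o(1))\sigma^2\ge n^{\lambda-o(1)}$, so (3) applies. With (12) it yields
$$q\ge\frac{\sigma^2}9\cdot\frac{2-o(1)}{\pi\sqrt{d(n-d)}}\exp\Big(-\frac{y^2\sigma^2}2\Big(\frac1d+\frac1{n-d}\Big)\Big)=\frac\sigma{\sqrt n}\,e^{-y^2/2-o(\log n)}.$$
Finally, $y^2/2\le n/(\pi m)+o(\log n)$, and $\sigma/\sqrt n\ge e^{-m/(\pi n)-o(\log n)}$ by (11). ∎

PROOF OF PART (b): Of the two numbers $m/(\pi n)$ and $n/(\pi m)$, the smaller is at most $1/\pi$. The larger is at most $(\log n)/(1+\lambda)$, since $1-\lambda<1/(1+\lambda)$. Hence $q\ge n^{-1/(1+\lambda)-o(1)}$, whereas $k=n^{1-o(1)}$.

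Condition on the first $m-k$ examples, and suppose that (12) holds. The withheld examples are independent, so the probability that none of them has $\langle\mathbf w',\mathbf u^\alpha\rangle<-t$ is
$$(1-q)^k\le\exp\big(-n^{\lambda/(1+\lambda)-o(1)}\big).$$
Thus w.o.p. such an example exists. Intersecting this event with that of Claim 2, we obtain $M<0$ w.o.p. ∎

## 3 DISCUSSION

Both thresholds can be read from the exponent in (13). There are $n^{1-o(1)}$ withheld examples, so one of them is misclassified as long as
$$\frac1\pi\Big(\frac mn+\frac nm\Big)$$
stays below $\log n$ by a constant factor. The term $n/m$ measures the protection that an example receives from the votes it decides. The term $m/n$ measures the scarcity of wrong weights. Parts (a) and (c) show that each effect secures consistency once its term passes that level.

The argument finds a misclassified example directly, so it needs no uniqueness theorem and treats samples smaller and larger than $n$ alike. It also needs no joint asymptotics for several weights or several examples, no sieve and no second moment calculation.

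It yields a little more than the theorem asks. Throughout the range of part (b), the probability of consistency decays faster than every power of $n$. In the same range, (6) with $r=m$ shows that w.o.p. the number of wrong weights is $(1+o(1))\,n\Phi(-\mu\sqrt m)$.

---

¹ The texts of [4] and [5] were not available to me, so the comparison of methods in this note is with [3]. No result of those three papers is used in the proof.
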